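# Polylogarithmically Many Clean Gradients Are Necessary and Sufficient Against a Moving Byzantine Majority

Claude

*Autonomous unpublished manuscript*

***Abstract*—When most workers in a distributed learning system may be Byzantine, the server can protect itself by computing gradients on a clean dataset. Existing defenses consult this dataset at every iteration. We ask how many clean gradients are needed when the set of attackers may change between iterations. Suppose that at most $p$ of the $m$ workers lie in each iteration, fix $k=\lfloor m/(m-p)\rfloor$, and let $\kappa$ be the condition number of the risk. We show that $O(\log^{11k+2}\kappa)$ clean gradients suffice, for every dimension and every accuracy down to nearly the noise level. We also show that $\Omega((\log\kappa/\log\log\kappa)^{k-2})$ are necessary for $k\ge3$. The cost is therefore a power of $\log\kappa$ whose exponent is linear in the inverse of the honest fraction. The upper bound is information-theoretic: it uses a number of untrusted rounds exponential in the dimension.**

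***Index Terms*—Byzantine attackers, centerpoints, clean data, distributed optimization, oracle complexity.**

## I. Introduction

A parameter server hands gradient computations to workers in order to avoid doing them itself. If fewer than half of the workers are compromised, robust aggregation lets it do so safely [2], [3]. Otherwise the reports alone need not identify the minimizer, and the server needs information of its own.

Cao and Lai [1] give the server a small clean dataset. At each iteration it computes a gradient on these data and uses it to screen the reports. Their model allows any number of attackers, and it allows the compromised set to change over time. Zeno [4], FLTrust [5] and the high-dimensional method of [6] also use clean data at every iteration. Yet a server that ignores its workers can reach relative accuracy $\varepsilon$ with $O(\sqrt\kappa\log(1/\varepsilon))$ exact gradients, which is optimal in high dimension [11]. It is natural to ask whether such workers can save the server any gradient computations at all.

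Several related models have been studied. List-decodable learning [7] reduces a fixed corrupted dataset to a few candidates, among which clean data can choose. LiD-FL [8] keeps a short list of models by having workers vote on them, which requires more than gradient reports. Dorfman *et al.* [9] study attackers that switch identities, under an honest majority. Diakonikolas *et al.* [10] follow every sequence of candidate gradients, which gives a list exponential in the number of steps. For the model of [1], we know of no published dimension-free bound on the number of clean gradients that improves on ignoring the workers.

In this paper, we show that for every fixed honest fraction this number is polylogarithmic in $\kappa$ and does not grow with the dimension or the accuracy. We also show that the exponent must be proportional to $k$. The algorithm rests on two facts.

1. The reports determine a probability measure that gives noticeable mass to the near-minimizers of every risk consistent with them.
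2. For any such measure, there is a point at which one clean gradient cuts off a $1/k$ fraction of the mass.

The resulting method is a centerpoint method in the sense of Basu and Oertel [12], with $k$ in place of the dimension. The second fact is in the spirit of the topological centerpoint theorem [13], and its proof is short. Most of the work lies in the first fact and in the lower bound.

Section II gives the model, and Section III gives the algorithm. Section IV contains the two bounds. Section V shows that both the movement of the attackers and the smoothness of the risk matter. Section VI concludes, and the longer proofs are in the appendices.

## II. Model

There are one server and $m$ workers, who seek the minimizer $\theta^*$ of a population risk $F:\mathbb R^d\to\mathbb R$.

*Assumption 1:* $F$ is $L$-strongly convex with $M$-Lipschitz gradient, and $\theta^*$ lies in a known closed ball $\Theta$ of radius $R$. We write $\kappa=M/L$.

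Let $\bar f^{(j)}$ be the empirical risk of worker $j$, and let $\bar f^{(0)}$ be that of the server's clean data.

*Assumption 2:* For a known $\Delta>0$, we have $\|\nabla\bar f^{(j)}(\theta)-\nabla F(\theta)\|\le\Delta$ for all $\theta\in\Theta$ and $0\le j\le m$.

Uniform bounds of this kind hold with high probability under standard tail conditions [1, Prop. 1]. If gradients are exact, any $\Delta>0$ may be used.

In round $t$ the server broadcasts one point $\theta_t$. The adversary then chooses a set $\mathcal B_t$ of at most $p$ workers, who send arbitrary vectors. Every other worker $j$ sends $\nabla\bar f^{(j)}(\theta_t)$. The bound $p<m$ is known, and

$$k=\left\lfloor\frac{m}{m-p}\right\rfloor .$$

The server accesses its own data only by evaluating $\nabla\bar f^{(0)}$ at points of its choice. We call each evaluation a *clean gradient*, and these are the only cost that we count. The symbols $c_k$, $C_k$ and $O_k$ denote constants and bounds that depend only on $k$.

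## III. Algorithm

### A. Survey

The server first broadcasts every point of a $(\Delta/M)$-net of $\Theta$. Call a function $\tilde F$ *consistent* if it satisfies Assumption 1 and, at each net point, at least $m-p$ reports lie within $\Delta$ of its gradient. Let $\mathcal F$ be the set of consistent functions, so that $F\in\mathcal F$. The workers play no further part.

### B. Phases

The server then shrinks the set of possible minimizers in phases, as listed in Table I. The parameters are

$$n=\lceil\ln(128\kappa(320k)^k)\rceil,\quad \beta=\frac1{32k},\quad J=\frac{6n^2}{\beta},\quad \delta=\frac{\beta}{4J},\quad P=\frac{2Jn}{\delta},\quad \Gamma=\frac{4nP^2}{\beta},$$

$$E=2\Gamma^k+1,\qquad Q=kE+1,\qquad \Lambda=\max\left\{\frac{512(320k)^k}{\delta},\ 128\,(3+\lceil\log_2Q\rceil)\right\}.$$

Thus $Q=O_k(\ln^{11k}(2\kappa))$ and $\Lambda=O_k(\ln^2(2\kappa))$. Section IV shows that the choices in steps 2 and 3 can always be made.

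**TABLE I: Proposed Algorithm After the Survey**

| Step | Parameter server |
|---|---|
| 1 | Let $Y$ be the set of minimizers of members of $\mathcal F$, $K$ its closed convex hull, and $\rho$ its diameter. If $\rho\le\Lambda\Delta/L$, output any point of $Y$. |
| 2 | Choose a probability measure $\pi$ on $K$ as in Proposition 1. |
| 3 | For $i=1,\dots,Q$: choose $\theta_i$ as in Lemma 3 for the current $\pi$; compute the clean gradient $g_i$ at $\theta_i$; delete the mass of $\pi$ on $\{a:\langle g_i,\theta_i-a\rangle\le5\Delta\rho\}$. |
| 4 | Merge $\theta_1,\dots,\theta_Q$ in pairs along a balanced binary tree. To merge two points, run $\lceil\log_2(\kappa\Lambda)\rceil$ steps of bisection line search between them with clean gradients. Call the final point $\hat\theta$. |
| 5 | Remove from $\mathcal F$ every function whose minimizer is farther than $\rho/4$ from $\hat\theta$. Return to step 1. |

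## IV. Convergence Analysis

### A. Upper Bound

The analysis uses only one property of the survey.

*Lemma 1:* At no $\theta\in\Theta$ do $k+1$ members of $\mathcal F$ have gradients pairwise more than $4\Delta$ apart.

*Proof:* Each of these gradients is within $2\Delta$ of at least $m-p$ reports made at a nearest net point. The $k+1$ sets of reports would be disjoint, whereas $(k+1)(m-p)>m$. ■

We next show that convex functions with few distinct gradients at each point must share near-minimizers. The proof removes one gradient value at a time, and it needs a formulation that survives this induction. Put

$$\epsilon_0=\frac1{128\kappa},\qquad \epsilon_*=\frac{\epsilon_0}{(320k)^k}\ge e^{-n},\qquad \zeta=\delta\epsilon_* .$$

A *system* is a finite index set $A$, with a point $x_z$ and a differentiable convex function $F_z$ for each $z\in A$. We require that $F_z(x_z)\le0$, that the convex hull of the points has diameter at most $1$, and that every $\|\nabla F_z\|\le1$ on this hull. In particular, $F_z\le1$ on the hull. For $B\subseteq A$ and real $s\ge1$, the reduced convex hull [14] is

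$$K_s(B)=\Big\{\sum_{z\in B}\lambda_zx_z:\ 0\le\lambda_z\le1/s,\ \sum_{z\in B}\lambda_z=1\Big\}.$$

The system has *type* $(j,\epsilon,s)$ if the following hold at every $x\in K_s(A)$.

(a) Fewer than $s$ indices have $F_z(x)\le\epsilon$.

(b) Among the remaining indices, any set whose gradients at $x$ are pairwise more than $\zeta$ apart has at most $j$ elements.

*Lemma 2:* Let $1\le j\le k$, $b\ge2$ and $\epsilon\ge64k\epsilon_*$. If there is a system of type $(j,\epsilon,s)$ with $|A|\ge e^{\Gamma b}s$, then there is a system of type $(j-1,\epsilon',s')$ with $\epsilon'\ge\epsilon/(320k)$ and $|A'|\ge e^bs'$.

*Proof:* See Appendix A. ■

The proof finds a subfamily, a region and a direction along which the largest function of a bigger family is steeper than the members of the subfamily. That function uses up one of the $j$ gradient values throughout the region. Applying the lemma $k$ times gives the measure needed in step 2.

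*Proposition 1:* If $\rho>\Lambda\Delta/L$, there is a finitely supported probability measure $\pi$ on $K$ such that every $\tilde F\in\mathcal F$ satisfies

$$\pi\{a:\tilde F(a)-\min\tilde F\le L\rho^2/64\}\ge e^{-E}.\tag{1}$$

*Proof:* See Appendix B. ■

The next lemma shows that each clean gradient can be made to remove a fixed fraction of this measure.

*Lemma 3:* For every finitely supported nonnegative measure $\pi$ on $K$, there is a $\theta\in K$ such that every $\tilde F\in\mathcal F$ satisfies

$$\pi\{a:\langle\nabla\tilde F(\theta),\theta-a\rangle\le4\Delta\rho\}\ge\pi(K)/k.\tag{2}$$

*Proof:* See Appendix C. ■

*Theorem 1:* Under Assumptions 1 and 2, against every adversary and in every dimension, the algorithm computes at most $C_k\ln^{11k+2}(2\kappa)$ clean gradients and outputs a point $\theta$ with

$$\|\theta-\theta^*\|\le C_k\ln^2(2\kappa)\,\Delta/L .$$

*Proof:* See Appendix D. ■

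An error of order $\Delta/L$ is unavoidable under Assumption 2, since all local gradients may be shifted by one vector of norm $\Delta$. With exact gradients, Theorem 1 reaches any prescribed accuracy with the same bound on the number of clean gradients.

### B. Lower Bound

We now show that the exponent must grow linearly in $k$.

*Proposition 2:* Fix $k\ge3$. Let $\kappa$ be sufficiently large and $d\ge C_k(\ln\kappa)^{7(k-2)}$. There are $2^D$ functions satisfying Assumption 1, with

$$D\ge c_k(\ln\kappa/\ln\ln\kappa)^{k-2},$$

whose gradients take at most $k$ distinct values at every point of $\mathbb R^d$, and whose minimizers are pairwise more than $2R/\kappa$ apart.

*Proof:* See Appendix E. ■

*Theorem 2:* Let $k$, $\kappa$ and $d$ be as in Proposition 2, and let all local gradients be exact. Suppose a protocol finds $\theta^*$ to within $R/\kappa$ with probability at least $1/2$, for every admissible risk and adversary. Then, however many rounds it uses, its worst-case number of clean gradients is at least

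$$c_k(\ln\kappa/\ln\ln\kappa)^{k-2}.$$

*Proof:* Draw $F$ uniformly from the family in Proposition 2. Divide the workers into $k$ groups, each of size at least $m-p$. At each broadcast point, list the gradient values of the family in a fixed order, padded to length $k$, and let group $i$ report the $i$th value. One group is always correct, so at most $p$ workers lie in each round. The reports do not depend on $F$.

Fix the protocol's random seed. Each clean gradient has at most $k$ possible values, so $q$ clean gradients lead to at most $k^q$ outputs. Each output is accurate for at most one member of the family. Averaging over the seed gives $k^q/2^D\ge1/2$. ■

For each fixed $k\ge3$, the optimal exponent of $\log\kappa$ therefore lies between $k-2$ and $11k+2$.

## V. Examples

### A. Attackers That Do Not Move

Suppose that $\mathcal B_t$ is fixed and gradients are exact. The server can run projected gradient descent $m$ times from one starting point, each time listening to a single worker. All honest runs end at the same point, and at most $k$ endpoints are shared by $m-p$ or more runs. The server evaluates a clean gradient at each of these and keeps the one with the smallest norm. Thus $k$ clean gradients suffice, and the growth in Theorem 2 is due to the movement of the attackers.

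### B. A Nonsmooth Risk

Without smoothness the cost is polynomial, even for $k=2$. On the probability simplex in $\mathbb R^N$, let $F_z(\theta)=\max_{j\ne z}\theta_j$. Let $j_1$ and $j_2$ index the two largest coordinates of $\theta$, with ties broken by a fixed rule. Then $e_{j_1}$ is a subgradient of every $F_z$ with $z\ne j_1$, and $e_{j_2}$ is a subgradient of $F_{j_1}$. Two groups of workers can report these two vectors.

A clean subgradient chosen by this rule reveals only whether $z=j_1$. A point with $F_z(\theta)<1/N$ identifies $z$ as its largest coordinate. For uniform $z$, a protocol with $q$ clean subgradients therefore reaches excess risk below $1/N$ with probability at most $(q+1)/N$.

## VI. Conclusion

For a smooth strongly convex risk and any fixed honest fraction, workers under a moving Byzantine attack reduce the number of gradients that the server must compute to a power of $\log\kappa$. The exponent is linear in $k$. We have not determined it exactly. We have also not made the method efficient: the survey takes $(1+O(MR/\Delta))^d$ rounds, and the server's computation is unrestricted. Whether a similar saving is possible in polynomially many rounds remains open.

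## Appendix A: Proof of Lemma 2

Put $t_i=i/J$, $i_0=\beta J$ and $\epsilon_1=\beta\epsilon/2\ge\epsilon_*\ge e^{-n}$. Grid indices satisfy $i_0\le i\le J$. We construct sets $A\supseteq A_1\supseteq A_2\supseteq A_3$. The thresholds

$$s_1=e^{-2P^2b}|A_1|,\qquad s_2=e^{-Pb}|A_2|,\qquad s_3=e^{-b}|A_3|$$

are updated whenever the sets change. Their final values will satisfy $s\le s_1\le s_2\le s_3$.

*Step 1: a nearly optimal origin.* Start with $A_1=A$, $\gamma=1$ and any $y\in K_s(A)$. Suppose some $x\in K_s(A)$ has $F_z(x)\le(1-\beta/2)\gamma$ for at least $s_1$ indices of $A_1$. Then replace $A_1$ by these indices, $y$ by $x$, and $\gamma$ by $(1-\beta/2)\gamma$. Repeat as long as possible.

By (a), $\gamma>\epsilon$ whenever $|A_1|\ge s$. After $2n/\beta$ replacements we would have both $\gamma\le e^{-n}$ and $|A_1|\ge e^{-\Gamma b}|A|\ge s$. The process therefore stops earlier, with $s_1\ge s$.

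Define

$$G_z(t,w)=F_z((1-t)y+tw)-(1-t)\gamma,\qquad G_B=\max_{z\in B}G_z .$$

For $z\in A_1$, we have $G_z\le1$, $G_z(0,w)\le0$ and $G_z(t,x_z)\le0$. The stopping rule gives

$$G_B(t_i,w)>(t_i-\beta/2)\gamma\ge\epsilon_1\tag{3}$$

for all $w\in K_s(A)$ and all $B\subseteq A_1$ with $|B|\ge s_1$.

*Step 2: making the maximum nearly constant in $w$.* Start with $A_2=A_1$ and $\ell_i=\epsilon_1$. We maintain the bound $G_{A_1}(t_i,\cdot)\ge\ell_i$ on $K_s(A_2)$. Write $U=K_{s_2}(A_2)$.

Suppose $G_{A_1}(t_i,w)>(1+2\delta)\ell_i$ for some $i$ and some $w=\sum\lambda_zx_z\in U$. Let $\phi$ be an affine minorant of $G_{A_1}(t_i,\cdot)$ that is exact at $w$, and let

$$B=\{z\in A_2:\phi(x_z)\ge(1+\delta)\ell_i\}.$$

Since $\phi(x_z)\le1$, we have $\sum_{z\in B}\lambda_z\ge\delta\ell_i$. Hence $|B|\ge\delta\epsilon_1s_2\ge e^{-2Pb}|A_2|$. Replace $A_2$ by $B$ and $\ell_i$ by $(1+\delta)\ell_i$. The maintained bound survives because $\phi$ is affine.

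Each $\ell_i$ stays at most $1$, so there are fewer than $2Jn/\delta=P$ replacements. At the end $s_2\ge s_1$, and $U\subseteq K_s(A_2)$. Put

$$h(t)=\max_{w\in U}G_{A_1}(t,w),\qquad h_i=h(t_i).$$

The stopping rule gives

$$G_{A_1}(t_i,w)\ge(1-2\delta)h_i\quad\text{for all }w\in U.\tag{4}$$

*Step 3: stabilizing the minimum.* Keep $U$ fixed. Start with $A_3=A_2$, and put

$$\mu(t)=\min_{w\in U}G_{A_3}(t,w),\qquad \mu_i=\mu(t_i).$$

Suppose that for some $i$ and $w\in U$, at least $s_3$ indices of $A_3$ satisfy $G_z(t_i,w)\le(1-\delta)\mu_i$. Then replace $A_3$ by these indices. No $\mu_i$ increases, and one is multiplied by at most $1-\delta$.

By (3), all $\mu_i>\epsilon_1$ as long as $|A_3|\ge s_2$. The process therefore stops in fewer than $P$ replacements, with $s_3\ge s_2$. At the end, for all $i$ and $w\in U$,

$$\#\{z\in A_3:G_z(t_i,w)\le(1-\delta)\mu_i\}<s_3.\tag{5}$$

*Step 4: a gap between the two curves.* Let $\bar w\in U$ be the mean of the points $x_z$, $z\in A_3$, and let $x=(1-t_i)y+t_i\bar w$. By (a) and (5), at least $|A_3|-2s_3\ge|A_3|/2$ indices of $A_3$ have both $F_z(x)>\epsilon$ and $G_z(t_i,\bar w)>(1-\delta)\mu_i$. By (b), there are among them an index $z_0$ and a set $B$, with $|B|\ge|A_3|/(2k)$, whose gradients at $x$ lie within $\zeta$ of $g=\nabla F_{z_0}(x)$.

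For $z\in B$, convexity and $G_z(t_i,x_z)\le0$ give

$$t_i\langle g,\bar w-x_z\rangle\ge(1-\delta)\mu_i-\zeta\ge(1-2\delta)\mu_i .$$

Let $\bar w_B$ be the mean over $B$, and put $w'=\bar w+(\bar w-\bar w_B)/(2k)$. Its coefficients lie in $[0,2/|A_3|]$, so $w'\in U$. By convexity again,

$$h_i\ge G_{z_0}(t_i,w')\ge(1-2\delta)(1+16\beta)\mu_i\ge(1+12\beta)\mu_i.\tag{6}$$

*Step 5: a gap between their slopes.* The function $h$ is a maximum of convex functions. The function $\mu$ is a partial minimum of a convex function over the convex set $\{(t,x):x\in(1-t)y+tU\}$. Both are therefore convex. Both are nonpositive at $0$ and take values in $(e^{-n},1]$ on the grid, so both increase along it.

We claim that some $i$ with $i_0<i<J$ satisfies

$$\mu_{i+1}\le\tfrac32\mu_i\qquad\text{and}\qquad h_i-h_{i-1}>\mu_{i+1}-\mu_i+4\delta h_i.\tag{7}$$

Suppose not. The first condition fails for fewer than $3n$ indices. Wherever it holds, the second fails. Since $h_i\le J(h_i-h_{i-1})$, we then have $(1-\beta)(h_i-h_{i-1})\le\mu_{i+1}-\mu_i$. Such an index occurs among any $3n$ consecutive ones, and the increments of both curves are nondecreasing. Hence

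$$(1-\beta)(h_i-h_{i-1})\le\mu_{i+3n}-\mu_{i+3n-1}\qquad(i_0<i\le J-3n).$$

Sum this up to an index $l$ with $J/2\le l\le J-3n$. Using $h_{i_0}\le2\beta h_l$ and (6), we obtain

$$h_{l+3n}\ge(1+12\beta)(1-3\beta)h_l\ge(1+7\beta)h_l .$$

Thus $h_J\ge(1+7\beta)^{n/\beta}e^{-n}>1$, a contradiction.

*Step 6: the new system.* Fix $i$ as in (7), and let $w^*\in U$ attain $\mu_{i+1}$. Put

$$x^+=(1-t_{i+1})y+t_{i+1}w^*,\qquad x^-(w)=(1-t_{i-1})y+t_{i-1}w,\qquad T(w)=\tfrac12\big(x^++x^-(w)\big).$$

The new system has $A'=A_3$, $s'=s_3$, $x_z'=T(x_z)$, and

$$F_z'=F_z-(1-t_i)\gamma-\tfrac12\mu_{i+1},\qquad \epsilon'=\max\{(1-\delta)\mu_i,\ \epsilon-(1-t_i)\gamma\}-\tfrac12\mu_{i+1}.$$

The new points lie in the old hull, and convexity gives $F'_z(x'_z)\le0$. By (7), $\epsilon'\ge\mu_i/5\ge\epsilon/(320k)$.

A point of the new reduced hull has the form $x=T(w)$ with $w\in U$. It equals $(1-t_i)y+t_i\tilde w$ for some $\tilde w\in U$, so it lies in $K_s(A)$. Property (a) for the new system follows from (5) or from the old property (a), according to which term attains the maximum in $\epsilon'$.

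For (b), put $u=x^+-x=x-x^-(w)$, so that $\|u\|\le1$. Let $z_1$ maximize $F_z(x)$ over $A_1$. Then $F_{z_1}(x)>\epsilon$, and (4) gives

$$\langle\nabla F_{z_1}(x),u\rangle\ge F_{z_1}(x)-F_{z_1}(x^-(w))\ge(1-2\delta)h_i-h_{i-1}-\gamma/J .$$

If $z\in A_3$ and $F'_z(x)>\epsilon'$, then $F_z(x)>\epsilon$ and

$$\langle\nabla F_z(x),u\rangle\le F_z(x^+)-F_z(x)\le\mu_{i+1}-(1-\delta)\mu_i-\gamma/J .$$

By (6) and (7), these two slopes differ by more than $\delta h_i\ge\zeta$. So $j$ such indices with separated gradients, together with $z_1$, would violate the old property (b). The new system has type $(j-1,\epsilon',s')$. ■

## Appendix B: Proof of Proposition 1

A system of type $(0,\epsilon,s)$ has $|A|<s$, since otherwise (a) and (b) conflict at the mean of its points. Applying Lemma 2 $k$ times shows that a system of type $(k,\epsilon_0,s)$ has $|A|<s\exp(2\Gamma^k)$.

Take any nonempty finite list $(\tilde F_z)_{z\in A}$ from $\mathcal F$, with repetitions allowed. Put

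$$F_z(x)=\frac{\tilde F_z(\rho x)-\min\tilde F_z}{M\rho^2},$$

and let $x_z$ be the minimizer of $F_z$. This is a system. It satisfies (b) with $j=k$ by Lemma 1, because $4\Delta/(M\rho)<4/(\kappa\Lambda)\le\zeta$.

Say that $a\in K$ *serves* $z$ if $\tilde F_z(a)-\min\tilde F_z\le L\rho^2/128$, that is, if $F_z(a/\rho)\le\epsilon_0$. Let $s-1\ge1$ be the largest number of indices served by one point. Then (a) holds, so

$$s-1\ge s/2\ge e^{-E}|A|.$$

By the Arzelà–Ascoli theorem, some finite subfamily of $\mathcal F$ approximates every $\tilde F-\min\tilde F$ uniformly on $K$ to within $L\rho^2/128$. We have shown that for every rational probability vector on this subfamily, some point serves a set of weight at least $e^{-E}$. There are only finitely many served sets, so the same holds for all probability vectors. The minimax theorem gives a finitely supported $\pi$ that serves each member of the subfamily with probability at least $e^{-E}$. This implies (1). ■

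## Appendix C: Proof of Lemma 3

Suppose that for each $\theta\in K$ some member of $\mathcal F$ violates (2). Its gradient is continuous and $\pi$ has finite support, so it violates (2) throughout a neighborhood of $\theta$. Choose a finite cover of $K$ by such neighborhoods, with functions $\tilde F_i$ and a subordinate partition of unity $\varphi_i$. Put $v=\sum_i\varphi_i\nabla\tilde F_i$.

By Brouwer's theorem, the map $\theta\mapsto\mathrm{proj}_K(\theta-v(\theta))$ has a fixed point $\theta$. At this point,

$$\langle v(\theta),\theta-a\rangle\le0\quad\text{for all }a\in K.\tag{8}$$

Among the gradients $\nabla\tilde F_i(\theta)$ with $\varphi_i(\theta)>0$, choose a maximal set that is pairwise more than $4\Delta$ apart. By Lemma 1 it has at most $k$ elements. For each of them the set in (2) has mass less than $\pi(K)/k$. Hence some $a\in K$ has $\langle g,\theta-a\rangle>4\Delta\rho$ for every chosen gradient $g$.

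Every gradient with $\varphi_i(\theta)>0$ is within $4\Delta$ of a chosen one, and $\|\theta-a\|\le\rho$. So $\langle v(\theta),\theta-a\rangle>0$, which contradicts (8). ■

## Appendix D: Proof of Theorem 1

Consider a phase with $F\in\mathcal F$ and $\Delta<L\rho/\Lambda$.

By Lemma 3 and Assumption 2, each cut in step 3 deletes at least a $1/k$ fraction of the remaining mass. After $Q$ cuts, less than $e^{-E}$ remains. By (1), some cut $i$ has deleted a point $a$ with $F(a)-F(\theta^*)\le L\rho^2/64$. For this $i$,

$$F(\theta_i)\le F(a)+\langle\nabla F(\theta_i),\theta_i-a\rangle\le F(\theta^*)+L\rho^2/64+6L\rho^2/\Lambda .$$

In a merge, let $\phi:[0,1]\to\mathbb R$ be the restriction of $F$ to the segment. Then $|\phi'|\le M\rho^2$, and a clean gradient gives $\phi'$ to within $\Delta\rho$. Bisection keeps the left half when the measured slope is positive, and the right half otherwise.

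In the final interval, the left endpoint is $0$ or has $\phi'\le\Delta\rho$. The right endpoint is $1$ or has $\phi'\ge-\Delta\rho$. By convexity, $\phi$ exceeds its minimum on this interval by at most

$$\Delta\rho+M\rho^2/(\kappa\Lambda)\le2L\rho^2/\Lambda .$$

The tree has depth $\lceil\log_2Q\rceil$, so the choice of $\Lambda$ gives $F(\hat\theta)-F(\theta^*)\le L\rho^2/32$. Hence $\|\hat\theta-\theta^*\|\le\rho/4$. Step 5 therefore keeps $F$ and at least halves the diameter.

It remains to count the phases. Let $\rho_j>\Lambda\Delta/L$ be the diameter in phase $j$. Some consistent function has its minimizer at a distance between $\rho_j/3$ and $\rho_j$ from $\theta^*$. Its gradient at $\theta^*$ has norm between $L\rho_j/3$ and $M\rho_j$.

If $j'\ge j+\lceil\log_2(6\kappa)\rceil$, the norms for phases $j$ and $j'$ differ by at least $L\rho_j/6>4\Delta$. By Lemma 1 at $\theta^*$, there are at most $k\lceil\log_2(6\kappa)\rceil$ phases. Each uses at most $Q(1+\lceil\log_2(\kappa\Lambda)\rceil)$ clean gradients. At termination, $\theta^*\in Y$ and $\rho\le\Lambda\Delta/L$. ■

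## Appendix E: Proof of Proposition 2

The parameters in this appendix are independent of those in Section III. Let $q=k-2$, and let $n\ge2$ be an integer.

*1) A sequence with few records.* Call a position in a finite sequence a *record* if no later entry is larger. Define $\sigma(n,q)$ as the concatenation of $\sigma(n-1,q)$, the single entry $n$, and $\sigma(n,q-1)$, where $\sigma(0,q)$ and $\sigma(n,0)$ are empty. This is the recursion of binomial checkpointing [16].

By induction, every prefix of $\sigma(n,q)$ has at most $q$ records, and the length is

$$D=\binom{n+q}{q}-1 .$$

Write the entries as $e_1,\dots,e_D$, and set

$$\delta=\frac1{10D^2},\quad \nu=\frac{\delta}{10D},\quad w_j=(8/\delta)^{e_j},\quad W=(8/\delta)^n,\quad C=\frac{3200W}{\delta^2},\quad L=\frac{\nu}{D^2}.$$

*2) The functions.* A *node* is a binary string $v$ of length $1\le|v|\le D$, and a *leaf* has length $D$. Write $v\preceq z$ if $v$ is a prefix of $z$, and $|v\wedge z|$ for the length of their longest common prefix.

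Choose unit vectors $a_v\in\mathbb R^d$ with $|\langle a_v,a_{v'}\rangle|\le\delta/(20D)$ for $v\ne v'$. By Hoeffding's inequality, normalized random sign vectors achieve this once $d$ exceeds a constant times $D^7$. Put

$$u_v(\theta)=\langle a_v,\theta\rangle,\qquad \theta_z=\sum_{v\preceq z}a_v .$$

Let $r(\theta)$ be the distance from $\theta$ to the convex hull of the points $\theta_z$, taken over all leaves $z$. Call $\theta$ *near* if $r(\theta)\le\delta/20$. For a near point there is a probability measure $\lambda$ on the leaves such that

$$|u_v(\theta)-\lambda(v)|\le\delta/10\quad\text{for all }v,\tag{9}$$

where $\lambda(v)$ is the mass of the leaves below $v$.

Let $\psi(r)=r^2/2$ for $r\le1$ and $\psi(r)=r-1/2$ otherwise. Define

$$\ell_v=w_{|v|}\,(u_v-|v|\delta),\qquad \ell_o=C\,\psi(r(\theta))\ge0 .$$

The function $\ell_o$ is convex and $C$-Lipschitz, with $C$-Lipschitz gradient. At a point that is not near, $\ell_o\ge2W(1+r)$ and $\ell_v\le W(1+r)$. Hence at such a point

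$$\ell_o\ge1+\max\{0,\max_v\ell_v\}.\tag{10}$$

We use the smoothed maximum [15]

$$S(a)=\max_{\pi}\Big(\langle\pi,a\rangle-\frac\nu2\|\pi\|^2\Big),$$

where $\pi$ ranges over probability vectors. It is convex and nondecreasing, its gradient is $(1/\nu)$-Lipschitz, and $\max a-\nu/2\le S(a)\le\max a$.

The gradient of $S$ is the projection of $a/\nu$ onto the simplex. It is therefore supported on the *active* coordinates, those exceeding $\max a-\nu$, and it depends only on their differences.

For a leaf $z$, the *scores* are $\ell_o$ and the numbers $\ell_v-2\nu|v\wedge z|$ for $v\not\preceq z$. Define

$$F_z(\theta)=S(\text{scores of }z)+\frac L2\|\theta\|^2 .$$

*3) Condition number.* Each $F_z$ is $L$-strongly convex. At any point, at most $2D/\delta$ node scores are within $2\nu$ of the largest score. Indeed, by (10) there are none unless the point is near, and at a near point each such node has $\lambda(v)\ge\delta/2$ by (9).

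In a neighborhood of the point, only these scores and $\ell_o$ can be active. Together they form a $\sqrt2\,C$-Lipschitz map. So $\nabla F_z$ is locally, and hence globally, Lipschitz with constant $2C^2/\nu+C+L$. The condition number is $\exp(O_k(n\ln n))$.

*4) Minimizers.* At $\theta_z$ all scores of $z$ are nonpositive, so $F_z(\theta_z)\le\nu/2$. At the minimizer $\theta_z^*$, all scores are therefore at most $\nu$. By (10), $\theta_z^*$ is near.

For $v\not\preceq z$ we get $u_v\le1.3D\delta$ and $\lambda(v)\le1.4D\delta$. Summing over the $D$ siblings of the prefixes of $z$ gives $\lambda(z)\ge0.86$. Thus $u_z(\theta_z^*)\ge0.85$, while $u_z(\theta_{z'}^*)\le0.13$ for $z'\ne z$. The minimizers are more than $1/2$ apart and have norm at most $D+1$.

*5) Counting gradients.* Fix $\theta$. If it is not near, only $\ell_o$ is active and all gradients agree. Assume that it is near, and put $\bar\ell_v=\max_{v'\succeq v}\ell_{v'}$.

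Descend from the root along $v_1,\dots,v_D$, always taking a child with the larger $\bar\ell$. Let $v_i'$ be the sibling of $v_i$. A leaf *exits at* $i$ if it lies below $v_i'$, and the leaf $v_D$ exits at $D+1$. Put

$$\alpha_i=\bar\ell_{v_i}-2\nu(i-1),\qquad \beta_i=\max\Big\{\ell_o,\ \max_{j<i}\big(\bar\ell_{v'_j}-2\nu(j-1)\big)\Big\}.$$

The $\alpha_i$ decrease by at least $2\nu$ at each step, and the $\beta_i$ are nondecreasing. Let $\tau$ be the last index with $\alpha_\tau>\beta_\tau-\nu$, or $0$ if there is none.

*Exits after $\tau$.* These leaves lie below $v_\tau$, which we read as the root if $\tau=0$. Any node strictly below $v_\tau$ has score at most $\alpha_{\tau+1}\le\beta_{\tau+1}-\nu$, so it is inactive. All other scores are the same for these leaves. They therefore share one gradient.

*Exits at $i\le\tau$.* Nodes below $v_i'$ have score at most $\alpha_i-2\nu$ and are inactive. The remaining scores depend only on $i$. In particular, the exit at $\tau$ contributes one gradient.

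*Exits before $\tau$.* We show that these contribute at most $q$ gradients. For $i<\tau$ we have $\alpha_i>\beta_\tau+\nu$, so the active set is

$$I_i=\{v\succeq v_i:\ \ell_v>\bar\ell_{v_i}-\nu\},$$

and all its scores carry the same offset. If $i+1<\tau$, the inequality $\alpha_{i+1}>\beta_\tau+\nu$ gives $\bar\ell_{v'_{i+1}}<\bar\ell_{v_{i+1}}-\nu$. So unless $v_i\in I_i$, we have $I_i=I_{i+1}$ and the two gradients agree.

Since $\alpha_\tau>-\nu$, some $v\succeq v_\tau$ has $u_v>\tau\delta-\nu$. By (9), every $j<\tau$ has $u_{v_j}\ge u_v-\delta/5$. Hence

$$\tfrac\delta2\,w_j\le\ell_{v_j}\le w_j\qquad(j<\tau).$$

If $e_j>e_i$ for some $i<j<\tau$, then $\ell_{v_j}\ge4w_i\ge\ell_{v_i}+\nu$, so $v_i\notin I_i$. The gradient can thus change between exits $i$ and $i+1<\tau$ only if $i$ is a record of $e_1,\dots,e_{\tau-1}$. The last position is itself a record, so there are at most $q-1$ changes.

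In total there are at most $q+2=k$ gradients.

*6) Choice of $n$.* Take $n=\lfloor c_k\ln\kappa/\ln\ln\kappa\rfloor$ with $c_k$ small enough that the condition number is at most $\kappa$. Then $n^q/q!\le D\le(n+1)^q$, which gives the stated bounds on $D$ and $d$. Finally, map the ball of radius $D+1$ onto $\Theta$, and scale the functions to the prescribed strong convexity constant. The minimizers are then more than $R/(2D+2)\ge2R/\kappa$ apart. ■
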